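\documentclass[aps,fleqn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Synchronization Engineering with Single-Peaked Waveforms: Feedback Order and Application to Phase Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the order of polynomial delayed feedback needed to prescribe the first $L$ harmonics of a phase interaction function, assuming that the phase response function contains them. For every smooth waveform with one peak per period, order $2L-1$ suffices at all but finitely many offsets of the measured signal, and order $4L-3$ suffices at every offset. The bound $2L-1$ is sharp. For an open dense set of waveforms, measured from their mean, order $L$ suffices. In the phase model, order $2M-1$ makes the balanced $M$ cluster state linearly stable for every single-peaked waveform and every offset, provided that the response function contains the harmonics $l\le M/2$ and $l=M$. This bound is also sharp.
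\end{abstract}

\maketitle

{\bf A population of oscillators can be steered by feeding back delayed powers of a measured signal. For a sinusoidal signal, each power supplies one new harmonic, and the gains and delays can be found one after another. Many chemical and biological rhythms are far from sinusoidal. Their feedback parameters are found by a numerical search, with no assurance that a solution exists. We give that assurance for smooth signals which rise once and fall once per cycle. Any finite set of harmonics to which the oscillator responds can then be tuned at will, and the number of powers needed has a bound that does not depend on the shape of the signal.}

\section{Introduction}

To first order in the coupling, the collective behavior of identical limit-cycle oscillators is governed by a phase interaction function \cite{kuramoto}. Conditions on this function for the stability of cluster states are well understood \cite{okuda,orosz}. Synchronization engineering \cite{kiss07,kori} addresses the inverse problem of producing a chosen function by a common feedback signal. The signal is a sum of powers of one observable, with one gain and one delay for each power.

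The central statement of Kori, Rusin, Kiss, and Hudson \cite{kori} is that feedback of order $L$ produces any interaction function with harmonics up to $L$, as long as these harmonics occur in the phase response function. They derive this for an exactly harmonic waveform. Nearly harmonic waveforms are treated approximately, and the others are left to numerical optimization.

Later studies optimize delays, filters, and driving functions \cite{watanabe,cheng}, or design nonpairwise coupling between Stuart--Landau oscillators \cite{muolo}. Namura and Nakao \cite{namura24} and Namura, Muolo, and Nakao \cite{namura25} realize prescribed interaction functions exactly for general oscillators. Their schemes evaluate the asymptotic phases and give each oscillator its own input. For common polynomial feedback, we know of no earlier solvability theorem covering strongly inharmonic waveforms.

The difficulty is that a given harmonic may be absent from many powers of the waveform. Related questions on vanishing moments arise for the Abel equation \cite{alvarez,batenkov}, where counting sign changes is an established tool (see, e.g., Ref.~\cite{araujo}). The general bound of Ref.~\cite{batenkov} on the first nonzero moment concerns polynomials and depends on their degrees. We need a bound that is independent of the waveform.

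We prove that the $l$th harmonic occurs in one of the first $2l-1$ powers of every smooth single-peaked waveform, and that $2l-1$ cannot be lowered. This leads to the feedback orders stated in the abstract. In particular, the order $L$ of Ref.~\cite{kori} suffices to match $L$ harmonics for generic waveforms, but for each $L\ge2$ it fails for some single-peaked waveform.

Sec.~II formulates the problem and the main results. Sec.~III reduces feedback design to a counting condition. Sec.~IV proves the main results and treats the harmonics above $L$. Sec.~V applies the method to cluster states.

\section{General methodology}

Consider $N$ identical oscillators of frequency $\omega$ with observables $x_j(t)$. All of them receive the input
\begin{equation}
 \frac KN\sum_{j=1}^N\sum_{n=0}^S k_n\{x_j(t-\tau_n)-a\}^n .
\end{equation}
Here $K>0$ is small, $S$ is the order, the gains $k_n$ are real, and $a$ is the \emph{offset}. In Ref.~\cite{kori}, $a$ is the mean of the observable.

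Let $x(\phi)$ be the waveform and $Z(\phi)$ the phase response function. Throughout, both are real, smooth, and $2\pi$ periodic. We work with the phase model \cite{kuramoto,kori}
\begin{equation}
 \dot\phi_i=\omega+\frac KN\sum_{j=1}^N H(\phi_j-\phi_i),
 \label{pm}
\end{equation}
in which, with $\theta_n=\omega\tau_n$,
\begin{equation}
 H(\psi)=\frac1{2\pi}\int_0^{2\pi}Z(\phi)h(\phi+\psi)\,d\phi,\qquad
 h(\phi)=\sum_{n=0}^S k_n\{x(\phi-\theta_n)-a\}^n .
 \label{H}
\end{equation}
The $\theta_n$ are taken modulo $2\pi$, so that all delays are shorter than one period.

Write $f(\phi)=\sum_l f_le^{-il\phi}$ for Fourier series. Then $H_l=Z_{-l}h_l$, and for $l\ne0$
\begin{equation}
 h_l=\sum_{n=1}^S k_nc_{l,n}e^{il\theta_n},\qquad
 c_{l,n}=c_{l,n}(a)=\frac1{2\pi}\int_0^{2\pi}\{x(\phi)-a\}^ne^{il\phi}\,d\phi .
 \label{design}
\end{equation}
Suppose that $Z_l\neq0$ for $0\le l\le L$. The constant $H_0$ can be set by $k_0$, and prescribing $H_1,\dots,H_L$ amounts to prescribing $(h_1,\dots,h_L)\in\mathbb C^L$. We call this vector the \emph{target}. Order $S$ \emph{attains} a target if Eq.~(\ref{design}) yields it for some gains and delays. Harmonics above $L$ are not constrained here. They are considered in Secs.~IV\,D and V.

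A waveform is \emph{single-peaked} if it increases strictly from its minimum $x_-$ to its maximum $x_+$ on one arc of the circle and decreases strictly on the complementary arc.

\begin{theorem}\label{main}
Let $L\ge1$.
\begin{itemize}
\item[(a)] For every single-peaked waveform there is a finite set $\mathcal E\subset(x_-,x_+)$, depending on $x$ and $L$, such that order $2L-1$ attains every target whenever $a\notin\mathcal E$. For such $a$ and almost every fixed choice of delays, order $2L$ attains every target by tuning the gains alone.
\item[(b)] For every single-peaked waveform and every offset, order $4L-3$ attains every target, and order $2L-1$ attains a nonempty open set of targets. If in addition $x(\phi+\pi)-a=-\{x(\phi)-a\}$, order $2L-1$ attains every target.
\item[(c)] There is a single-peaked trigonometric polynomial for which every feedback of order at most $2L-2$, with any offset, gives $H_L=0$.
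\end{itemize}
\end{theorem}

Some condition on the waveform is necessary, since no power of $\cos2\phi$ has an odd harmonic. For most waveforms, however, a smaller order is enough.

\begin{theorem}\label{generic}
Let $L\ge1$, and take the offset to be the mean of the waveform. There is a set of waveforms, open in the uniform norm and dense in $C^\infty$, for which order $L$ attains every target. The signs of $k_1,\dots,k_L$ may be prescribed, with zero allowed. For these waveforms, almost every target has at least $2^LL!$ solutions $(k_n,\theta_n)_{n=1}^L$. For any waveform, an order below $L$ attains only a set of targets of measure zero.
\end{theorem}

\section{Theory of feedback design}

For fixed delays, Eq.~(\ref{design}) is linear in the gains. We therefore choose the delays to make its rank large. The following lemma is an elementary case of the selection principle of Rado \cite{rado}.

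\begin{lemma}\label{select}
Let $v_1(\theta),\dots,v_S(\theta)$ be curves in a finite-dimensional real vector space, and let $W_n$ be the linear span of the curve $v_n$. Let $E_1,\dots,E_p$ be subspaces whose sum is direct, and put $d_j=\dim E_1+\dots+\dim E_j$. Suppose that each $E_j$ lies in $W_n$ for at least $d_j$ indices $n$. Then, for some $\theta_1,\dots,\theta_S$, the vectors $v_n(\theta_n)$ span a space of dimension at least $d_p$.
\end{lemma}

\begin{proof}
For $j=1,\dots,p$ in turn, assign the vectors of a basis of $E_j$ to distinct unused indices $n$ with $E_j\subset W_n$. The hypothesis leaves enough indices at each step. We obtain $d_p$ independent vectors $w_n\in W_n$. Expand each $w_n$ as a combination of points of $v_n$. The exterior product of the $w_n$ is nonzero, so by multilinearity some exterior product of points $v_n(\theta_n)$ is nonzero.
\end{proof}

Let
\begin{equation}
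 \mathcal N_l=\{n:\ 1\le n\le S,\ c_{l,n}\ne0\}
\end{equation}
be the set of powers containing the $l$th harmonic.

\begin{lemma}\label{solve}
Let $l_1,\dots,l_p$ be distinct positive integers.
\begin{itemize}
\item[(i)] If $|\mathcal N_{l_j}|\ge2j$ for all $j$, then for almost all delays the linear map $(k_n)\mapsto(h_{l_j})\in\mathbb C^p$ is onto.
\item[(ii)] If $|\mathcal N_{l_j}|\ge2j-1$ for all $j$, then every value of $(h_{l_j})\in\mathbb C^p$ is obtained for some gains and delays.
\end{itemize}
\end{lemma}

\begin{proof}
Regard $\mathbb C^p$ as a real space, and put $v_n(\theta)=(c_{l_j,n}e^{il_j\theta})_j$. The span $W_n$ contains the integrals of $v_n$ against $\pi^{-1}\cos l_j\theta$ and $\pi^{-1}\sin l_j\theta$. These are $c_{l_j,n}$ and $ic_{l_j,n}$ times the $j$th unit vector. Thus $W_n$ contains the $j$th coordinate plane $E_j$ whenever $n\in\mathcal N_{l_j}$.

In case (i), Lemma~\ref{select} shows that some real minor of size $2p$ is nonzero for some delays. This minor is a trigonometric polynomial in the delays, so it is nonzero almost everywhere.

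In case (ii), replace $E_1$ by a real line in it. We obtain delays for which the range of the linear map contains a real hyperplane $\ker\ell$. Given $b\in\mathbb C^p$, the real function $\delta\mapsto\ell\big((b_je^{-il_j\delta})_j\big)$ is continuous and has mean zero. It therefore vanishes at some $\delta$. Choose gains which produce $(b_je^{-il_j\delta})_j$, and then add $\delta$ to every $\theta_n$. The result is $b$.
\end{proof}

\section{Use of inharmonic signals}

\subsection{Single-Peaked Waveform}

We now estimate $|\mathcal N_l|$.

\begin{lemma}\label{count}
Let $x$ be single-peaked and $l\ge1$. For every offset,
\begin{equation}
 |\mathcal N_l|\ge\lceil S/2\rceil-l+1 .
 \label{any}
\end{equation}
In particular, $c_{l,n}\ne0$ for some $n\le2l-1$. If $a\notin(x_-,x_+)$, then
\begin{equation}
 |\mathcal N_l|\ge S-2l+2 .
 \label{good}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to moments.}
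Choose a period which begins and ends at the minimum. For $x_-\le y\le x_+$, the set $\{x\ge y\}$ is an interval $[\alpha(y),\beta(y)]$. The functions $\alpha$ and $-\beta$ are continuous and strictly increasing. Put $\mu=(\alpha+\beta)/2$ and $w=(\beta-\alpha)/2$. Then $w$ decreases strictly from $\pi$ to $0$. Writing $(x-a)^n$ as a constant plus $\int_{x_-}^{x}n(y-a)^{n-1}dy$ and exchanging integrals gives
\begin{equation}
 c_{l,n}=\frac n{\pi l}\int_{x_-}^{x_+}(y-a)^{n-1}e^{il\mu(y)}\sin lw(y)\,dy .
 \label{layer}
\end{equation}

\emph{Step 2: a real weight with few zeros.}
The total variations of $\alpha$ and $\beta$ sum to $2\pi$, so $\operatorname{Var}\mu\le\pi$. By Sard's theorem, $x$ has a regular value in $(x_-,x_+)$. Near that value $\alpha'>0>\beta'$, and hence $|\mu'|<(|\alpha'|+|\beta'|)/2$. It follows that $\operatorname{Var}\mu<\pi$.

Banach's indicatrix theorem \cite{banach} states that the variation of a continuous real function on an interval equals the integral, over its values, of the number of preimages. Hence
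\begin{equation}
 \int_0^\pi\#\{y:\ l\mu(y)\equiv\gamma\ ({\rm mod}\ \pi)\}\,d\gamma=l\operatorname{Var}\mu<l\pi .
\end{equation}
For some $\gamma$ the integrand is at most $l-1$. Since $\sin lw$ has $l-1$ interior zeros, the function
\begin{equation}
 G(y)=\sin\{l\mu(y)-\gamma\}\,\sin lw(y)
\end{equation}
has at most $2l-2$ zeros in $(x_-,x_+)$.

Put $u=y-a$, and let $u_1,\dots,u_s$, with $s\le2l-2$, be the points at which $G$ changes sign. Call an exponent $e\ge0$ \emph{null} if $c_{l,e+1}=0$. Multiplying Eq.~(\ref{layer}) by $e^{-i\gamma}$ and taking imaginary parts shows that $\int u^eG\,dy=0$ for null $e$. Consequently, no nonzero polynomial $P(u)$ with only null exponents can have exactly $u_1,\dots,u_s$ as its sign changes in the interval. Indeed, $PG$ would then have one sign and finitely many zeros.

\emph{Step 3: offset outside the range.}
If $a\notin(x_-,x_+)$, then $u$ has a fixed sign. Suppose that there are $s+1$ null exponents. Some nonzero combination of these monomials vanishes at $u_1,\dots,u_s$. By Descartes' rule of signs, these roots are simple and there are no others of that sign. This contradicts Step 2. So there are at most $2l-2$ null exponents, which gives Eq.~(\ref{good}).

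\emph{Step 4: arbitrary offset.}
A nonzero polynomial $P$ whose exponents lie in an increasing list of $r$ integers of alternating parity has at most $r-1$ nonzero real roots, counted with multiplicity. To see this, give arbitrary signs to its zero coefficients in the list, which cannot lower the number of sign variations of $P(u)$ or $P(-u)$. Each adjacent pair then contributes a variation to exactly one of the two, and Descartes' rule applies.

Suppose that there are null exponents $e_0<\dots<e_s$ with $e_j\equiv j\pmod2$. Discard $e_0$ if one of the $u_i$ is zero. In either case, if $r$ exponents remain, exactly $r-1$ of the $u_i$ are nonzero. Take a nonzero combination $P$ of these monomials which vanishes at the nonzero $u_i$. By the bound just proved, these roots are simple and are the only nonzero real roots. The lowest remaining exponent must occur in $P$, since otherwise the list could be shortened. Its parity shows that $P$ changes sign at $0$ exactly when $0$ is one of the $u_i$. This again contradicts Step 2.

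Finally, start with the list $0,1,\dots,S-1$. As long as it contains an exponent which is not null, delete that exponent together with the next one in the list, if there is one. This preserves the parity pattern and leaves at least $S-2|\mathcal N_l|$ null exponents. Therefore $S-2|\mathcal N_l|\le s\le2l-2$, which gives Eq.~(\ref{any}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
We have
\begin{equation}
 c_{l,n}(a)=\sum_{j=1}^n\binom nj(-a)^{n-j}c_{l,j}(0).
 \label{binom}
\end{equation}
By Lemma~\ref{count} at offset $0$, this polynomial in $a$ is nonzero for every $n\ge2l-1$. Let $\mathcal E$ consist of the roots in $(x_-,x_+)$ of these polynomials for $l\le L$ and $2l-1\le n\le2L$.

For $a\notin\mathcal E$ and $S\in\{2L-1,2L\}$, Eq.~(\ref{good}) holds for all $l\le L$. This follows from the definition of $\mathcal E$ if $a\in(x_-,x_+)$, and from Lemma~\ref{count} otherwise. With $l_j=L+1-j$ it reads $|\mathcal N_{l_j}|\ge S-2L+2j$. Both assertions now follow from Lemma~\ref{solve}.
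\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
With $l_j=L+1-j$, Eq.~(\ref{any}) becomes
\begin{equation}
 |\mathcal N_{l_j}|\ge\lceil S/2\rceil-L+j .
 \label{stair}
\end{equation}
For $S=4L-3$ this is at least $2j-1$, and Lemma~\ref{solve}(ii) applies.

Now let $S=2L-1$. Equation~(\ref{stair}) gives $|\mathcal N_{l_j}|\ge j$, so we can choose distinct indices $n_l\in\mathcal N_l$ for $1\le l\le L$. Set their gains to $1$ and all other gains to $0$. Consider the Jacobian determinant of $(h_{-1},h_1,\dots,h_{-L},h_L)$ with respect to the pairs $(k_{n_l},\theta_{n_l})$. It is a nonzero constant multiple of the real Jacobian. In its Laplace expansion along these pairs of columns, the minor for the pair $(k_n,\theta_n)$ and the rows $l,l'$ is
\[
 i(l'-l)\,c_{l,n}c_{l',n}\,e^{i(l+l')\theta_n}.
\]
Averaging over all delays retains only the terms with $l'=-l$ in every minor. A permutation of pairs of rows is even, so the mean determinant is
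\begin{equation}
 (2i)^LL!\sum_{\rho}\prod_{l=1}^L|c_{l,n_{\rho(l)}}|^2\ne0,
\end{equation}
where $\rho$ runs over the permutations of $1,\dots,L$. The Jacobian is thus nonzero somewhere, and an open set of targets is attained.

Under the symmetry in (b), $c_{l,n}=0$ unless $l\equiv n\pmod2$. The odd and even harmonics are then controlled by disjoint sets of powers. List the harmonics $l\le L$ of one parity in decreasing order. The $j$th is at most $L-2j+2$, so by Eq.~(\ref{any}) it occurs in at least $2j-1$ powers. Apply Lemma~\ref{solve}(ii) to each parity separately.
\end{proof}

\subsection{Least Favorable Waveform}

We construct a step function whose levels are close to Chebyshev nodes, and then smooth it.

\begin{proof}[Proof of Theorem~\ref{main}(c)]
The case $L=1$ is trivial, so let $L\ge2$. By Eq.~(\ref{binom}), it suffices to arrange $c_{L,n}(0)=0$ for $1\le n\le2L-2$.

\emph{Step 1: a family of step functions.}
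Put $m=2L+1$. Take parameters $y_1<\dots<y_m$ and $\zeta_1<\dots<\zeta_m$, and set $\zeta_0=\zeta_1$, $\zeta_{m+1}=\zeta_m$. For small $\epsilon>0$, let $x(\phi)=y_j$ when $L\phi$ lies in
\begin{equation}
 I_j=\begin{cases}
 [\epsilon\zeta_{j-1},\ \epsilon\zeta_{j+1}) & (j\text{ odd}),\\
 [\epsilon\zeta_{j+1}-\pi j,\ \epsilon\zeta_{j-1}-\pi(j-2)) & (j\text{ even}).
 \end{cases}
\end{equation}
These intervals tile an interval of length $2\pi L$ in the order $I_{m-1},\dots,I_4,I_2,I_1,I_3,\dots,I_m$. Hence the periodic extension of $x$ falls once and rises once per period. Integration gives $2\pi iL\,c_{L,n}(0)=B_n[e^{i\epsilon\zeta}]$, where
\begin{equation}
 B_n[f]=\sum_{j=1}^m(-1)^{j-1}\{f(\zeta_{j+1})-f(\zeta_{j-1})\}\,y_j^n .
\end{equation}
Since $B_n[1]=0$, we must solve the $4L-4$ real equations
\begin{equation}
 B_n\Big[\frac{\sin\epsilon\zeta}{\epsilon}\Big]=0,\qquad
 B_n\Big[\frac{1-\cos\epsilon\zeta}{\epsilon^2}\Big]=0\qquad(1\le n\le m-3).
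 \label{system}
\end{equation}
They extend smoothly to $\epsilon=0$, where they read $B_n[\zeta]=B_n[\zeta^2/2]=0$.

\emph{Step 2: a solution at $\epsilon=0$.}
Set
\begin{equation}
 \eta=\frac\pi m,\qquad \chi_j=(j-\tfrac12)\eta,\qquad
 y_j=-\cos\chi_j,\qquad \zeta_j=-\frac{\cos\chi_j}{\cos\eta}.
 \label{base}
\end{equation}
The last formula is also valid for $j=0$ and $j=m+1$. Therefore
\begin{equation}
 \zeta_{j+1}-\zeta_{j-1}=2\tan\eta\,\sin\chi_j,\qquad
 \zeta_{j+1}+\zeta_{j-1}=2y_j\qquad(1\le j\le m).
 \label{ident}
\end{equation}
The $y_j$ are the zeros of the Chebyshev polynomial $T_m$, and $1/T_m'(y_j)=(-1)^{j-1}m^{-1}\sin\chi_j$. Thus
\begin{equation}
 B_n[\zeta]=2m\tan\eta\sum_j\frac{y_j^n}{T_m'(y_j)},\qquad
 B_n[\zeta^2/2]=2m\tan\eta\sum_j\frac{y_j^{n+1}}{T_m'(y_j)} .
\end{equation}
The residues of $y^e/T_m(y)$ sum to zero for $0\le e\le m-2$, so both expressions vanish for $n\le m-3$.

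Appendix~A shows that the derivative of system (\ref{system}) with respect to $(y_j,\zeta_j)$ has full rank $4L-4$ at this solution. By the implicit function theorem, a nearby solution of full rank exists for some $\epsilon>0$. Fix this $\epsilon$. There is then a small closed ball $\mathcal B$ of parameters, of dimension $4L-4$, which the moment map $(c_{L,n}(0))_{n=1}^{2L-2}$ sends diffeomorphically onto a neighborhood of $0$, with the center going to $0$.

\emph{Step 3: smoothing.}
Convolve each of these step functions with the de la Vall\'ee Poussin kernel $\cos^{2q}(\phi/2)$, normalized to have integral one. The results are trigonometric polynomials. The step functions are uniformly bounded and form a compact set in $L^1$, so the smoothed moment map converges to the original one uniformly on $\mathcal B$ as $q\to\infty$. For large $q$, it has Brouwer degree $\pm1$ at $0$ and hence has a zero. For large $q$ the corresponding function $\tilde x$ is also nonconstant.

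P\'olya and Schoenberg \cite{polya} proved that convolution with this kernel does not increase the number of sign changes of a function around the circle. So $\tilde x-c$ has at most two sign changes for every constant $c$. Two distinct local maxima would give four sign changes at a level just below the lower maximum. Hence $\tilde x$ is single-peaked.
\end{proof}

The $L$th harmonic is absent from each of the first $2L-2$ powers separately. Allowing several delays for each power would therefore not lower the order needed for this waveform.

\subsection{Generic Waveform}

At order $L$ there are as many real unknowns as real equations, and a degree argument applies.

\begin{proof}[Proof of Theorem~\ref{generic}]
Call a complex $L\times L$ matrix $C=(c_{l,n})$ \emph{degenerate} if
\begin{equation}
 \sum_{n=1}^Lk_nc_{l,n}e^{il\theta_n}=0\qquad(1\le l\le L)
 \label{deg}
\end{equation}
for some delays and some real $k\ne0$. We may normalize $|k|=1$ and, by a common shift, $\theta_1=0$. The remaining parameters form a compact manifold of dimension $2L-2$. At each of its points, Eq.~(\ref{deg}) imposes $2L$ independent real linear conditions on $C$. The degenerate matrices thus form a closed set, which is a smooth image of a manifold of dimension $2L^2-2$. By general position, its complement in $\mathbb R^{2L^2}$ is open, dense, and path connected. This complement contains the identity matrix.

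Fix signs $\sigma_n=\pm1$, and define $F:\mathbb C^L\to\mathbb C^L$ by
\begin{equation}
 F_l(z)=\sum_{n=1}^L\sigma_nc_{l,n}|z_n|e^{il\arg z_n}.
\end{equation}
This is Eq.~(\ref{design}) with $k_n=\sigma_n|z_n|$ and $\theta_n=\arg z_n$. The map is continuous and positively homogeneous. Along a path of nondegenerate matrices, $|F(z)|/|z|$ has a positive lower bound. Hence $F$ is proper and its degree is constant along the path. At the identity matrix, the $l$th coordinate winds $l$ times, and the degree is $L!$. So $F$ is onto for every nondegenerate $C$.

By Sard's theorem, almost every target has only preimages at which all $z_n\ne0$ and the Jacobian is nonzero. Such a target has at least $L!$ preimages for each of the $2^L$ sign patterns.

It remains to show that $C$ is nondegenerate for an open dense set of waveforms. Openness follows from continuity. For density, subtract the mean and approximate $x$ by a trigonometric polynomial of mean zero and exact degree $D>2L$. The derivative of $x\mapsto C$ in a real direction $\xi$ of mean zero has entries $\frac n{2\pi}\int x^{n-1}\xi e^{il\phi}d\phi$. If this derivative were not onto, there would be complex numbers $b_{l,n}$, not all zero, making $\operatorname{Re}\sum_{l,n=1}^L b_{l,n}x^{n-1}e^{il\phi}$ constant. But the functions $1$ and $x^{n-1}e^{il\phi}$, for $1\le n\le L$ and $0<|l|\le L$, are linearly independent: their highest frequencies, $0$ and $(n-1)D+l$, are distinct. The derivative is therefore onto, and arbitrarily small smooth perturbations of $x$ give nondegenerate matrices.

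Finally, for $S<L$ the attained targets are a smooth image of $2S<2L$ real parameters, and so have measure zero.
\end{proof}

For a harmonic waveform, $C$ is triangular with nonzero diagonal, hence nondegenerate. The conclusion of Theorem~\ref{generic} therefore holds exactly for all sufficiently weakly inharmonic waveforms.

\subsection{Higher Harmonics}

The harmonics above $L$ cannot in general be removed exactly. For $x=\cos\phi+\epsilon\cos2\phi$ with $\epsilon\neq0$, the highest power $n$ with $k_n\ne0$ leaves an uncancelled harmonic $2n$. If no $Z_l$ vanishes, no order then gives exactly $H(\psi)=\sin\psi$. The unwanted harmonics can nevertheless be made arbitrarily small.

\begin{theorem}\label{tail}
Let $x$ be single-peaked and let the offset be arbitrary. Let $H^*$ be a smooth real periodic function with $H^*_l=0$ whenever $Z_l=0$. For all integers $L\ge1$, $r\ge0$ and every $\epsilon>0$, some feedback of finite order gives $H_l=H^*_l$ for $|l|\le L$ and $\|H-H^*\|_{C^r}<\epsilon$.
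\end{theorem}

\begin{proof}
After enlarging $L$ and truncating $H^*$, we may assume that $H^*$ is produced in Eq.~(\ref{H}) by a real trigonometric polynomial $h^*$ of degree at most $L$. Since $Z$ is smooth, $\|H-H^*\|_{C^r}$ is at most a constant times $\|h-h^*\|_{L^2}$.

Finite sums $\sum_jf_j(x(\phi-\delta_j))$, with polynomials $f_j$, are dense in $L^2$. Indeed, a function $g$ orthogonal to all of them has $g_0=0$ and $g_{-l}c_{l,n}=0$ for all $l\neq0$ and $n\ge1$. Lemma~\ref{count} then gives $g=0$.

For any $n_0$, each $f_j(x)$ is an $L^2$ limit of combinations of the powers $(x-a)^n$ with $n>n_0$. This holds because these combinations approximate uniformly every continuous function of $x$ vanishing at $a$, by the Stone--Weierstrass theorem, and because $x=a$ at no more than two phases. Approximate the terms one after another, using disjoint blocks of powers above $4L-1$. We obtain a feedback with one delay per power which is arbitrarily close to $h^*$ in $L^2$.

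The powers up to $4L-1$ are still free. By Eq.~(\ref{stair}) and Lemma~\ref{solve}(i), their delays can be fixed so that their gains, with $k_0$, map linearly onto the coefficients of orders $0,\dots,L$. Use a fixed right inverse to correct these coefficients exactly. The correction is bounded by a fixed constant times the $L^2$ error.
\end{proof}

\section{Application: phase clustering}

Let $M$ divide $N$. In the balanced $M$ cluster state, equally large groups occupy $M$ equally spaced phases. The linearization of Eq.~(\ref{pm}) at this state is determined by the slopes $H'(2\pi j/M)$, $0\le j<M$ (Appendix~B). These involve all harmonics of $H$, so matching the first few does not by itself ensure stability. We instead prescribe the slopes directly.

\begin{theorem}\label{cluster}
Let $x$ be single-peaked, let the offset be arbitrary, and suppose that $Z_l\ne0$ for $1\le l\le M/2$ and for $l=M$. Then feedback of order $2M-1$ can give the $M$ slopes any real values. In particular, in Eq.~(\ref{pm}) it can place all eigenvalues of the balanced $M$ cluster state at $-K$, apart from the zero eigenvalue of the common phase shift.

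If $N\ge2M$, there are $x$ and $Z$ satisfying these assumptions for which no lower order makes the state linearly stable.
\end{theorem}

\begin{proof}
Let $g_n$ be the interaction function produced by $h=(x-a)^n$. The vector of slopes is $\sum_nk_nv_n(\theta_n)$, where
\begin{equation}
 v_n(\theta)=\big(g_n'(2\pi j/M-\theta)\big)_{j=0}^{M-1}
 =\sum_{l\ne0}(-il)Z_{-l}c_{l,n}e^{il\theta}\,\big(e^{-2\pi ijl/M}\big)_{j=0}^{M-1}.
\end{equation}
Let $V_l\subset\mathbb R^M$ be spanned by the real and imaginary parts of the last vector. Taking Fourier coefficients in $\theta$ shows that the span of $v_n$ contains $V_l$ whenever $Z_{-l}c_{l,n}\ne0$.

The space $\mathbb R^M$ is the direct sum of $V_M,V_{\lfloor M/2\rfloor},\dots,V_1$. We apply Lemma~\ref{select} to these subspaces in this order. For $S=2M-1$, Eq.~(\ref{any}) gives $|\mathcal N_l|\ge M-l+1$. The space $V_M$ is a line, and $|\mathcal N_M|\ge1$. For $l\le M/2$, the accumulated dimension up to and including $V_l$ is $M-2(l-1)\le M-l+1$. The lemma thus provides delays for which the $v_n(\theta_n)$ span $\mathbb R^M$, and the gains are found from a linear system. By Appendix~B, setting all slopes to $1$ gives the stated spectrum.

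For the converse, take the waveform of Theorem~\ref{main}(c) with $L=M$, and take $Z=\sum_{l=0}^M\cos l\phi$. At any order below $2M-1$, we have $H_l=0$ for all nonzero multiples $l$ of $M$. The eigenvalue (\ref{intra}) is then zero.
\end{proof}

\section{Concluding remarks}

For single-peaked waveforms, and with the stated conditions on the response function, the worst waveform roughly doubles the order needed for a sinusoid. The exact worst-case order is $2M-1$ for linearly stabilizing $M$ balanced clusters at any offset. It is $2L-1$ for prescribing $L$ harmonics once finitely many offsets are excluded.

Several questions remain. An exceptional offset is avoided by an arbitrarily small change of $a$. If $a$ must be kept at such a value, our general bound for attaining all targets is $4L-3$, and we do not know whether $2L-1$ suffices. We give no bound on the gains that is uniform in the waveform, and no bound on the order in Theorem~\ref{tail}. All dynamical statements concern the first-order phase model, whose range of validity in $K$ depends on the gains. Theorem~\ref{cluster} is local and does not exclude other attractors.

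\appendix

\section{Rank of the moment equations}

We show that system (\ref{system}) has full rank at $\epsilon=0$ and the point (\ref{base}). A linear combination of its left-hand sides has the form
\begin{equation}
 \sum_{j=1}^m(-1)^{j-1}\Big\{(\zeta_{j+1}-\zeta_{j-1})P(y_j)+\tfrac12(\zeta_{j+1}^2-\zeta_{j-1}^2)Q(y_j)\Big\},
\end{equation}
where $P$ and $Q$ are real polynomials of degree at most $m-3$ with no constant term. Suppose that its gradient vanishes. We must show that $P=Q=0$.

By Eq.~(\ref{ident}), differentiation in $y_j$ gives $P'(y_j)+y_jQ'(y_j)=0$ at $m$ distinct points. Hence $P'=-yQ'$ identically, and it suffices to show that $Q=0$. Otherwise, normalize $Q'=y^{r-1}+\cdots$, where $r\ge1$ and $r+1=\deg P\le m-3$.

Differentiation in $\zeta_j$, for $2\le j\le m-1$, gives
\begin{equation}
 0=P(y_{j+1})-P(y_{j-1})+\zeta_j\{Q(y_{j+1})-Q(y_{j-1})\}=R(\chi_j),
\end{equation}
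where
\begin{equation}
 R(\chi)=\int_{-\cos(\chi-\eta)}^{-\cos(\chi+\eta)}\Big(-\frac{\cos\chi}{\cos\eta}-y\Big)Q'(y)\,dy .
\end{equation}
The function $R$ is an odd trigonometric polynomial of degree at most $r+1\le m-3$. It vanishes at the $2m-4$ points $\pm\chi_2,\dots,\pm\chi_{m-1}$, so it vanishes identically. On the other hand, its coefficient of $e^{i(r+1)\chi}$ is
\begin{equation}
 2i\Big(-\frac12\Big)^{r+1}\Big\{\frac{\sin r\eta}{r\cos\eta}-\frac{\sin(r+1)\eta}{r+1}\Big\}.
\end{equation}
The expression in braces is positive, because $0<\cos\eta<1$, $(r+1)\eta<\pi$, and $(\sin t)/t$ is positive and decreasing on $(0,\pi)$. This contradiction proves the claim.

\section{Linearization at the balanced cluster states}

The following facts are standard \cite{okuda}. In a balanced state, every oscillator sees the same set of phase differences, so the state rotates rigidly. The Jacobian of Eq.~(\ref{pm}) is
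\begin{equation}
 J_{ij}=\frac KN\Big\{H'(\phi_j-\phi_i)-\delta_{ij}\sum_{q=1}^NH'(\phi_q-\phi_i)\Big\}.
\end{equation}
The common phase shift gives one zero eigenvalue. The state is called linearly stable if all the others have negative real part.

If all slopes $H'(2\pi j/M)$ equal $1$, then $J=K(N^{-1}\mathbf 1\mathbf 1^{\rm T}-I)$. Its eigenvalues are $0$, once, and $-K$, with multiplicity $N-1$.

For general slopes and $N\ge2M$, any nonzero vector supported on one cluster and having sum zero is an eigenvector, with eigenvalue
\begin{equation}
 \lambda_{\rm intra}=-\frac KM\sum_{j=0}^{M-1}H'(2\pi j/M)=K\sum_{l\in M\mathbb Z}il\,H_l .
 \label{intra}
\end{equation}

\begin{thebibliography}{99}
\bibitem{kuramoto} Y. Kuramoto, \emph{Chemical Oscillations, Waves, and Turbulence} (Springer, Berlin, 1984).
\bibitem{okuda} K. Okuda, Physica D {\bf 63}, 424 (1993).
\bibitem{orosz} G. Orosz, J. Moehlis, and P. Ashwin, Prog. Theor. Phys. {\bf 122}, 611 (2009).
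\bibitem{kiss07} I. Z. Kiss, C. G. Rusin, H. Kori, and J. L. Hudson, Science {\bf 316}, 1886 (2007).
\bibitem{kori} H. Kori, C. G. Rusin, I. Z. Kiss, and J. L. Hudson, ``Synchronization engineering: Theoretical framework and application to dynamical clustering,'' arXiv:0806.0705.
\bibitem{watanabe} N. Watanabe, Y. Kato, S. Shirasaka, and H. Nakao, ``Optimization of linear and nonlinear interaction schemes for stable synchronization of weakly coupled limit-cycle oscillators,'' arXiv:1901.02721.
\bibitem{cheng} Y. Cheng, L. Dai, M. R. Stan, and Z. Lin, ``Delayed coupling restores Ising phase dynamics in physical oscillator networks,'' arXiv:2607.16634.
\bibitem{muolo} R. Muolo, H. Nakao, and C. Bick, ``Physical and emergent nonpairwise interactions in oscillator networks: from higher-order phase reduction to coupling design,'' arXiv:2609.20632.
\bibitem{namura24} N. Namura and H. Nakao, ``Optimal coupling functions for fast and global synchronization of weakly coupled limit-cycle oscillators,'' arXiv:2401.05354.
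\bibitem{namura25} N. Namura, R. Muolo, and H. Nakao, ``Optimal interaction functions realizing higher-order Kuramoto dynamics with arbitrary limit-cycle oscillators,'' arXiv:2510.14501.
\bibitem{alvarez} A. \'Alvarez, J. L. Bravo, and C. Christopher, ``On the trigonometric moment problem,'' arXiv:1108.0172.
\bibitem{batenkov} D. Batenkov and G. Binyamini, ``Uniform upper bounds for the cyclicity of the zero solution of the Abel differential equation,'' arXiv:1504.02208.
\bibitem{araujo} A. L. A. de Araujo, A. Lemos, and A. M. Alves, ``On moment condition and center condition for Abel equation,'' arXiv:1708.01512.
\bibitem{rado} R. Rado, Quart. J. Math. {\bf 13}, 83 (1942).
\bibitem{banach} S. Banach, Fund. Math. {\bf 7}, 225 (1925).
\bibitem{polya} G. P\'olya and I. J. Schoenberg, Pacific J. Math. {\bf 8}, 295 (1958).
\end{thebibliography}

\end{document}
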